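# Entropy Coding with Constant Error Propagation for Federated Learning over Wireless Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Entropy coding shortens the updates that clients upload in federated learning (FL), but a single channel error can corrupt a long stretch of the decoded update. We show that this fragility can be removed at no cost in rate. We construct a polynomial-time code that, given shared randomness and the histogram of a vector, represents the vector losslessly in at most its empirical entropy. Each flipped bit corrupts at most $C$ entries in expectation, where $C$ depends on neither the dimension, the alphabet, nor the histogram. Earlier general bounds grow without limit as the redundancy vanishes. As a consequence, an entropy-coded update of dimension $D$, sent unprotected over a binary symmetric channel with small flip probability $p$, can be estimated without bias and with added relative variance $O(p\log D)$. We also treat adversarial errors: every finite-alphabet memoryless source can be compressed to its entropy rate with a deterministic decoder whose Lipschitz constant does not depend on the blocklength.**

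## I. Introduction

In federated learning (FL), clients repeatedly upload model updates to a parameter server (PS) [2]. To save uplink bandwidth, the updates are quantized and then entropy coded [3]. Hamidi and Liang [1] go further. Their Entropy-Adaptive FL (EA-FL) adds the entropy of the quantized update to the local loss, so that training itself shortens the message.

The analysis in [1] asks two things of the uplink code. The message should be as short as the entropy, and a binary symmetric channel (BSC) should damage it no more than if every entry had a separate codeword. Standard entropy codes do not provide both. One flipped bit in a Huffman stream can shift all later entries to the wrong coordinates, and one flipped bit in an arithmetic or enumerative code can scramble the whole vector. In [1], this effect is absorbed into an overall bit error probability. That step requires the damage per flipped bit to stay bounded as the model grows.

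This raises a basic question in source coding: *must error propagation grow as the rate approaches the entropy?* Restart markers, short blocks and locally decodable codes all limit propagation by spending redundancy. We prove that no redundancy is needed. Our contributions are the following.

- We construct a polynomial-time lossless code whose length is at most the empirical entropy, and in which each flipped bit corrupts $O(1)$ entries in expectation (Theorem 1). This holds for every input vector, with an absolute constant, and is optimal up to that constant.
- We derive an unbiased estimate of an entropy-coded update sent over a BSC, and a convergence bound for FL (Theorem 2 and Corollary 1). This supplies an actual code with the kind of guarantee that [1] postulates.
- For every finite-alphabet memoryless source, we prove that the entropy rate is achievable with a deterministic decoder in which *any* $j$ flips change at most $O(j)$ symbols (Theorem 3).

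The results are theoretical. Our constants are large, and we report no experiments.

**Notation.** Logarithms are binary unless indicated, $h(\cdot)$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. Hamming distance and weight are $d(\cdot,\cdot)$ and $|\cdot|$, and $\oplus$ is bitwise addition. For two maps, $d$ counts the arguments at which they differ, including those at which only one is defined. Implied constants are absolute, except in Section VI and Appendix D, where they may depend on the source.

## II. Related Works

Self-synchronizing Huffman codes recover codeword boundaries after an error [4], [5], but need not recover the positions of later symbols. The EREC layout starts variable-length blocks at known positions [6]. Enumerative coding [7] has optimal length and is very fragile; a recent image codec abandons it, at a cost in rate, for this reason [8]. In FL, channel codes can protect the update at the price of parity bits [9].

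The strongest general bounds that we know come from local decoding [10]–[13]. A decoder that reads $\ell$ bits per symbol has symbol error probability at most $\ell p$ over a BSC. Mazumdar, Chandar and Wornell [11] obtain locality of order $\log(1/\epsilon)$ at redundancy $\epsilon$ per symbol. For uniform symbols, locality $O(\log D)$ is possible with less than one redundant bit [13]. This route cannot give a constant, because storing $D$ ternary symbols with $\ell$ bit probes requires $D/2^{O(\ell)}$ redundant bits [14]. Similarly, Horacsek et al. [15] sample product distributions with constant locality at each fixed positive redundancy, and show that dyadic probabilities are necessary. Our decoders are not local. We bound only the number of symbols that change.

Montanari and Mossel [16] study the reverse requirement, a Lipschitz *encoder*, and achieve the entropy for a dense set of sources. Wen and Gohari [17] give converses for such encoders. Finitary isomorphisms [18] lose no entropy and are continuous under noise, but we know of no linear bound for them. The bi-Lipschitz bijection of [19] maps a cube onto half of a cube, so it saves only one bit.

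We borrow several ideas. Theorem 1 uses the dyadic quantile coupling of Komlós, Major and Tusnády [20], Pătraşcu's spill-over representation [12], priority-based allocation as in history-independent hashing [21], and wavelet trees [22]. Theorem 3 treats small and large differences between messages with two separate sparse matrices, as in the compound codes of Wainwright and Martinian [23]. As in [16], nonlinearity is what keeps the degrees bounded.

## III. System Model

### A. FL System

There are $M$ clients with losses $f_m:\mathbb R^D\to\mathbb R$ and weights $\alpha_m\ge0$ that sum to one. The global loss is $f=\sum_m\alpha_mf_m$. In round $t$, client $m$ computes an update $\boldsymbol\delta_m^t$, and the PS receives an estimate $\hat{\boldsymbol\delta}_m^t$. The new model is $\boldsymbol w^{t+1}=\boldsymbol w^t+\sum_m\alpha_m\hat{\boldsymbol\delta}_m^t$. We drop $m$ and $t$ when discussing one upload.

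### B. Quantized Uplink

*1) Quantization:* As in [1], each magnitude $|\boldsymbol\delta[i]|$ is rounded stochastically to one of $2^q$ equally spaced levels in $[0,\|\boldsymbol\delta\|_\infty]$, and its sign is kept. The result $\boldsymbol z$ satisfies
$$\mathbb E\boldsymbol z=\boldsymbol\delta,\qquad \mathbb E\|\boldsymbol z\|^2\le\Big(1+\frac{D}{4(2^q-1)^2}\Big)\|\boldsymbol\delta\|^2. \tag{1}$$
The EA-FL penalty $\mathsf H(\boldsymbol\delta)$ is $D$ times the entropy of the law of $\boldsymbol z[i]$, for $i$ uniform on $[D]$.

*2) Codes and Channel:* Let $\boldsymbol x\in\mathcal A^D$ contain each symbol $a\in\mathcal A$ exactly $D_a\ge1$ times. Let $\mathcal T$ be the set of vectors with this histogram. The empirical entropy is
$$H(\boldsymbol x)=\sum_aD_a\log(D/D_a).$$
The range and the histogram form a header, which we assume is delivered reliably. The histogram takes at most $2^q\lceil\log(D+1)\rceil$ bits. The client and the PS also share a random seed, independent of the data and the channel.

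A *code* of length $n$ is a pair of seed-dependent maps $\mathsf{Enc}:\mathcal T\to\{0,1\}^n$ and $\mathsf{Dec}:\{0,1\}^n\to\mathcal T$ such that $\mathsf{Dec}\circ\mathsf{Enc}$ is the identity for every seed. The PS decodes $\hat{\boldsymbol x}=\mathsf{Dec}(\mathsf{Enc}(\boldsymbol x)\oplus\boldsymbol e)$. Over BSC($p$), the bits of $\boldsymbol e$ are independent Bernoulli($p$).

## IV. Entropy Coding with Constant Error Propagation

### A. Main Result

**Theorem 1.** *There is an absolute constant $C\ge1$ such that every histogram has a code with the following properties, for every $\boldsymbol x\in\mathcal T$.*

1. *The length satisfies $n\le H(\boldsymbol x)$ and $n\le\log|\mathcal T|+|\mathcal A|-1$. Encoding and decoding take time polynomial in $D$.*
2. *For every fixed error pattern, $\mathbb E\,d(\boldsymbol x,\hat{\boldsymbol x})\le C|\boldsymbol e|$.*
3. *Over BSC($p$), $\Pr\{\hat{\boldsymbol x}[i]\ne\boldsymbol x[i]\}\le Cp\log(2D/D_{\boldsymbol x[i]})$ for every $i$.*

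Up to a constant, each entry is thus as safe as if it had its own perfectly synchronized Shannon codeword. Also, at most $CpH(\boldsymbol x)$ entries are wrong on average, so training for low entropy reduces both the length and this damage bound.

**Remark 1.** *The order is optimal. Suppose that the normalized histograms tend to a distribution $P$ with entropy $H(P)>0$, and that a code has length $DH(P)+o(D)$. For uniform $\boldsymbol x\in\mathcal T$ sent over BSC($p$), Fano's inequality shows that the symbol error rate $\epsilon$ obeys*
$$h(\epsilon)+\epsilon\log|\mathcal A|\ge H(P)h(p)-o(1).$$
*Letting $D\to\infty$ and then $p\to0$ gives $\epsilon\ge(1-o(1))H(P)p$, which is one wrong entry per flipped bit.*

We first treat two symbols, which amounts to placing tokens in an interval. We halve the interval recursively. At a node holding about $\mu$ tokens, $O(\log\mu)$ control digits decide how many tokens go to each half. The other $\Theta(\mu)$ digits pass to the children and cannot affect this decision. An error in a control digit moves about $\mu^{3/4}$ tokens at most, up to logarithmic factors. The damage that a level adds per digit is therefore roughly $\mu^{-1/4}$, which is summable over the levels.

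### B. Construction for Two Symbols

We need a stable way to match two sets. Fix finite universes $\mathcal X_0,\mathcal Y_0$ and a uniformly random order on $\mathcal X_0\times\mathcal Y_0$. For $\mathcal X\subseteq\mathcal X_0$ and $\mathcal Y\subseteq\mathcal Y_0$, the *greedy matching* $\mathsf M(\mathcal X,\mathcal Y)$ scans $\mathcal X\times\mathcal Y$ in this order and accepts each pair whose two ends are free. It is perfect when $|\mathcal X|=|\mathcal Y|$.

**Lemma 1.** *If both universes have at most $J$ elements, then*
$$\mathbb E\,|\mathsf M(\mathcal X,\mathcal Y)\triangle\mathsf M(\mathcal X',\mathcal Y')|\le2(1+\ln J)\big(|\mathcal X\triangle\mathcal X'|+|\mathcal Y\triangle\mathcal Y'|\big).$$

*Proof.* See Appendix A. □

Let $k_0$ be a sufficiently large absolute constant. Consider $s_0$ tokens and $D_0$ positions, with $2^{k_0}\le s_0\le D_0/2$. Put $\theta=s_0/D_0$ and choose $Q=2^b\in[1/\theta,2/\theta)$. A *digit* consists of $b$ bits.

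Halve $[D_0]$ repeatedly, as evenly as possible. The root has level $\lfloor\log s_0\rfloor$, each halving lowers the level by one, and the leaves have level $k_0$. A node $v$ of level $k$ has nominal count $\mu_v=\theta|v|\in[2^{k-1},2^{k+2}]$ and window
$$\mathcal W_v=\{s\in\mathbb Z:|s-\mu_v|\le2^{3k/4}\}.$$
For $s\in\mathcal W_v$, define
$$N_v(s)=\binom{|v|}{s},\quad L_v(s)=\lfloor\log_QN_v(s)\rfloor-3k,\quad R_v(s)=\Big\lfloor\frac{N_v(s)}{Q^{L_v(s)}}\Big\rfloor. \tag{2}$$
We abbreviate these to $N,L,R$. Note that $Q^{3k}\le R<Q^{3k+1}$.

Write an index $I\in\{0,\dots,N-1\}$ as $I=\sigma Q^L+u$. Here $\sigma$ is the *spill*, and $u$ has $L$ digits, with addresses $1,\dots,L$. The index is *proper* if $\sigma<R$.

A *placement* is an injection $[s]\to v$. We define a map $\Phi_{v,s}$ from indices to placements, so that each $s$-subset of $v$ is occupied for exactly one index. At a leaf, list the subsets lexicographically and place the tokens in increasing order.

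At a node with children $v_1,v_2$, put $K=10k$. For a proper index, the first $K$ digits of $u$ form the *control word* $w\in\{0,\dots,Q^K-1\}$. The remaining digits form the *body*. Proceed as follows.

1) **Split.** Let $X_s$ be the number of elements that a uniform $s$-subset of $v$ has in $v_1$. Define $s_1$ by
$$\Pr\{X_s<s_1\}\le w/Q^K<\Pr\{X_s\le s_1\},$$
and put $s_2=s-s_1$. Let $w^\circ$ be the rank of $w$, starting from zero, among the control words that give this split.

2) **Spills and carry.** If $s_i\in\mathcal W_{v_i}$ for both $i$, let $N_i,L_i,R_i$ be the quantities (2) for $(v_i,s_i)$, and put
$$\rho=L_1+L_2-L+K,\qquad B=\lfloor Q^\rho/(R+1)\rfloor.$$
Call $w$ *regular* if both counts lie in their windows and $w^\circ<BR_1R_2$. For regular $w$, write $w^\circ=(\beta R_1+\sigma_1)R_2+\sigma_2$ with $0\le\sigma_i<R_i$. The *carry* $r=\beta R+\sigma$ is less than $BR$, so it fits in $\rho$ digits. Steps 3 and 4 apply to regular $w$.

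3) **Digits.** The body and the carry supply $L_1+L_2$ digits. Match their addresses greedily to the children's addresses $\{(i,\ell):i\in[2],\ \ell\le L_i\}$. Add to each routed digit, bitwise, a uniform mask attached to its new address. This gives proper indices $(\sigma_i,u_i)$ for the children.

4) **Tokens.** Match $[s]$ greedily to $\{(i,j):i\in[2],\ j\le s_i\}$. A token matched to $(i,j)$ takes the position that $\Phi_{v_i,s_i}(\sigma_i,u_i)$ gives to $j$.

5) **Leftovers.** Pair the improper indices and those with irregular $w$ with the subsets not produced above. For these, place the tokens in increasing order.

The two random orders and the masks at each node belong to the seed. They are mutually independent and are the same for all $s$ and all indices. Body and carry addresses belong to disjoint parts of one universe. By the next lemma, all universes can be taken of size $O(2^k)$.

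**Lemma 2.** *At every node of level $k$, for counts in its window,*
$$s\le2^{k+3},\qquad \mu_v/4\le L_v(s)\le3\mu_v,\qquad |L_v(s+1)-L_v(s)|\le2. \tag{3}$$
*At an internal node, $\rho\le2K$, and a uniform control word is irregular with probability $O(2^{-3k})$. Steps 1–4 give distinct subsets to distinct indices. Step 5 can be arranged so that $\Phi_{v,s}$, and the inverse map from subsets to indices, are computable in polynomial time.*

*Proof.* See Appendix B. □

### C. Error Analysis

Let $U$ be a sequence of independent uniform digits, of which $\Phi_{v,s}(\sigma,U)$ reads the first $L_v(s)$. Expectations are over $U$ and the seed, and all spills below are proper. The cost of address $\ell$ is
$$c_{v,s}(\ell)=\max_{\sigma,z}\ \mathbb E\,d\big(\Phi_{v,s}(\sigma,U),\Phi_{v,s}(\sigma,U\oplus z)\big),$$
where $z$ ranges over the shifts supported on address $\ell$. The law of $U$ is invariant under shifts. Changing one digit at a time therefore gives, for any fixed shift $z$,
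$$\mathbb E\,d\big(\Phi_{v,s}(\sigma,U),\Phi_{v,s}(\sigma,U\oplus z)\big)\le\sum_{\ell\le L_v(s):\,z_\ell\ne0}c_{v,s}(\ell). \tag{4}$$

Let $A_k$ be the maximum of $2^{k_0+3}$ and all averages $L_v(s)^{-1}\sum_\ell c_{v,s}(\ell)$ at levels up to $k$. We also need the cost of changing the spill and the cost of adding a token:
$$S_k=\max\ \mathbb E\,d\big(\Phi_{v,s}(\sigma,U),\Phi_{v,s}(\sigma',U)\big),$$
$$V_k=\max\ \mathbb E\,d\big(\Phi_{v,s}(\sigma,U),\Phi_{v,s+1}(\sigma',U)\big).$$
These maxima are over the nodes of level $k$, the counts in their windows, and the spills.

**Lemma 3.** *At an internal node of level $k$, fix two inputs $(s,\sigma,w)$ and $(s',\sigma',w')$ with regular control words. Suppose that they read their bodies from the same fixed sequence. Put $\Delta=|s_1-s_1'|+|s_2-s_2'|$. The expected distance between their placements is at most*
$$\Delta V_{k-1}+2S_{k-1}+O\big(k(\Delta+k)\big)A_{k-1}.$$

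*Proof.* See Appendix C. □

**Lemma 4.** *$A_k=O(1)$ and $S_k=O(k)$.*

*Proof.* By (3), any two placements at level $k$ are within distance $2^{k+3}$. Hence $S_{k_0},V_{k_0}\le A_{k_0}=2^{k_0+3}$. For $k>k_0$, Lemma 2 shows that irregular control words contribute $O(2^{-2k})$ to each expectation below.

*Spill.* Changing $\sigma$ changes only the carry, which has at most $2K$ digits. By symmetry, each is routed to a uniformly distributed child address. The masks make the children's digits uniform, so (4) applies and gives $S_k=O(k)A_{k-1}$.

*One more token.* Adding a uniform unoccupied position to a uniform $s$-subset couples $X_s$ and $X_{s+1}$ so that $X_s\le X_{s+1}\le X_s+1$. Their quantiles obey the same inequalities. For a common $w$, we therefore have $\Delta=1$. Lemma 3 gives $V_k\le V_{k-1}+O(k^2)A_{k-1}$, and hence $V_k=O(k^3)A_k$.

*Body digit.* The split, spills, carry and matchings do not change. One digit changes at a uniformly distributed child address. Its cost is at most $A_{k-1}+O(2^{-2k})$.

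*Control digit.* Both control words are uniform. If both are regular, then $\Delta\le4\cdot2^{3k/4}$, because the counts lie in the children's windows. By Lemma 3, the cost is $O(k^32^{3k/4})A_{k-1}$.

Only $10k$ of the $L\ge2^{k-3}$ digits are control digits. Therefore
$$A_k\le A_{k-1}\big(1+O(k^42^{-k/4})\big).$$
The product of these factors converges. □

The next lemma converts placements into permutations, which can be composed.

**Lemma 5.** *Let $1\le s_0\le D_0/2$, $N=\binom{D_0}{s_0}$ and $n=\lceil\log N\rceil$. There is a random map $F$ from $\{0,1\}^n$ to the permutations of $[D_0]$ with the following properties.*

- *For every seed, $I\mapsto F(I)([s_0])$ is a bijection from $\{0,\dots,N-1\}$ onto the $s_0$-subsets. Both $F$ and the inverse of this bijection are computable in polynomial time.*
- *If $I$ is uniform on $\{0,\dots,N-1\}$, $\boldsymbol e$ is uniform among the strings of a given weight, and $I,\boldsymbol e,F$ are independent, then $\mathbb E\,d(F(I),F(I\oplus\boldsymbol e))\le C_1|\boldsymbol e|$, where $C_1\ge1$ is absolute.*

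*Proof.* See Appendix C. □

### D. Proof of Theorem 1

*The code.* Take a Shannon code tree for the histogram and contract the nodes with one child. Symbol $a$ has depth at most $\lceil\log(D/D_a)\rceil$. Let $D_\nu$ be the total count below node $\nu$. Give each internal node an independent map $F_\nu$ from Lemma 5, with $D_0=D_\nu$ and with $s_0$ the count of its lighter child.

At leaf $a$, the decoder starts with $D_a$ distinguishable tokens of value $a$. At an internal node, it concatenates the children's strings, lighter child first. It then moves entry $j$ to position $F_\nu(I_\nu)(j)$. For every seed, this is a bijection between the tuples of valid indices $(I_\nu)$ and $\mathcal T$, and it can be inverted from the root downwards.

The encoder first permutes $\boldsymbol x$ by a shared uniform permutation, which the decoder undoes at the end. It sends each $I_\nu$ in $n_\nu$ bits, through an independent shared uniform interleaver. The permuted vector is uniform on $\mathcal T$. Hence the indices are independent and uniform, and they are independent of the maps $F_\nu$ and of the interleavers.

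*Part 1.* For $0<s<j$ we have $\binom js\le2^{jh(s/j)-1}$. This is immediate for $j=2$. For $j\ge3$ it follows from the standard bound $\binom js\le\sqrt{j/(2\pi s(j-s))}\,2^{jh(s/j)}$. Thus, for either child $\nu'$ of $\nu$,
$$n_\nu\le D_\nu\,h(D_{\nu'}/D_\nu)\le D_{\nu'}\log(eD_\nu/D_{\nu'}). \tag{5}$$
Summing the first inequality gives $n\le H(\boldsymbol x)$, by the chain rule. The $|\mathcal A|-1$ binomial coefficients multiply to $|\mathcal T|$, which gives the other length bound.

*Part 2.* Call a token *displaced* if its final position differs from its position under error-free decoding. This requires that, at some ancestor $\nu$, the correct and corrupted permutations disagree at the token's error-free input position. So at most $\sum_\nu d(F_\nu(I_\nu),F_\nu(I_\nu\oplus\boldsymbol e_\nu))$ tokens are displaced, where $\boldsymbol e_\nu$ is the deinterleaved error in $I_\nu$. By Lemma 5, this sum has mean at most $C_1|\boldsymbol e|$. A coordinate whose token is not displaced is decoded correctly.

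*Part 3.* Let $a=\boldsymbol x[i]$. Given the indices, the maps and the errors, the token belonging to coordinate $i$ is uniform among the tokens of value $a$. Let $\nu'$ be the child of $\nu$ on the path to $a$. The error-free string at $\nu'$ is a uniform arrangement, independent of $(I_\nu,F_\nu,\boldsymbol e_\nu)$. The token's position in that string is therefore uniform and independent of this triple. By Lemma 5 and (5), summing over the ancestors of $a$,
$$\Pr\{\text{token of }i\text{ is displaced}\}\le\sum_\nu\frac{C_1pn_\nu}{D_{\nu'}}\le C_1p\sum_\nu\log\frac{eD_\nu}{D_{\nu'}}\le3C_1p\log\frac{2D}{D_a}. \tag{6}$$
The last step uses telescoping and the depth bound. Take $C=3C_1$. □

## V. Unbiased Decoding and Convergence Analysis

A decoder that outputs quantization levels is generally biased under noise, since an error can only lower the largest level. We remove the bias by randomizing the signs and rescaling. Only the PS needs to know $p$.

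**Theorem 2.** *Suppose that $Cp\log(2D)\le1/4$. Any update $\boldsymbol\delta$ can be sent over BSC($p$) in at most $\mathsf H(\boldsymbol\delta)+D$ bits on average, besides the header, so that*
$$\mathbb E\hat{\boldsymbol\delta}=\boldsymbol\delta,\qquad\mathbb E\|\hat{\boldsymbol\delta}-\boldsymbol\delta\|^2\le\omega\|\boldsymbol\delta\|^2,$$
*where*
$$1+\omega=\big(1+32Cp\log(2D)\big)\Big(1+\frac{D}{4(2^q-1)^2}\Big).$$
*The scheme runs in expected polynomial time.*

*Proof.* Encode the magnitudes of $\boldsymbol z$ by Theorem 1. By concavity of entropy, the expected length is at most $\mathsf H(\boldsymbol\delta)$. Let $\xi_1,\dots,\xi_D$ be shared independent uniform signs. For each token, in a fixed order, send the bit $\xi_i\,\mathrm{sgn}(\boldsymbol z[i])$, where $i$ is its true coordinate and $\mathrm{sgn}(0)=1$.

Condition on $\boldsymbol z$ and put $\epsilon=Cp\log(2D)\ge p$. Let $\gamma_a$ be the probability that the token of a given coordinate of magnitude $a$ is not displaced. It depends only on $a$, the histogram and $p$, and $\gamma_a\ge1-\epsilon$ by (6). The PS simulates this event with fresh randomness until it first occurs. The number $G_a$ of trials satisfies $\mathbb EG_a=1/\gamma_a$ and $\mathbb EG_a^2=(2-\gamma_a)/\gamma_a^2$.

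If a token of magnitude $a$ with received sign $\hat s$ lands at coordinate $i$, the PS outputs
$$\hat{\boldsymbol\delta}[i]=\frac{\xi_i\,\hat s\,a\,G_a}{1-2p}.$$
A token from a coordinate $j\ne i$ carries the factor $\xi_i\xi_j$, so it contributes zero on average. The correct token arrives with probability $\gamma_a$, and the channel multiplies the mean of its sign by $1-2p$. Hence $\mathbb E[\hat{\boldsymbol\delta}\mid\boldsymbol z]=\boldsymbol z$. Every token lands exactly once, so
$$\mathbb E\big[\|\hat{\boldsymbol\delta}\|^2\mid\boldsymbol z\big]\le\frac{1+\epsilon}{(1-\epsilon)^2(1-2\epsilon)^2}\|\boldsymbol z\|^2\le(1+32\epsilon)\|\boldsymbol z\|^2.$$
The last inequality holds at $\epsilon=0$ and $\epsilon=1/4$, and between them by convexity. Now apply (1). □

Theorem 2 holds for any local training rule, including that of EA-FL, and its length is the one charged in [1, Eq. (7)], apart from the histogram. We record the usual consequence for one local gradient step.

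**Corollary 1.** *Let $f$ be $L_f$-smooth and bounded below by $f^\star$. Let $\boldsymbol\delta_m^t=-\eta\boldsymbol g_m^t$, where $\boldsymbol g_m^t$ is conditionally unbiased for $\nabla f_m(\boldsymbol w^t)$ and has second moment at most $\sigma_f^2$. Suppose that the uploads use Theorem 2 with independent randomness and parameters $\omega_m$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w^t)\|^2\le\frac{f(\boldsymbol w^0)-f^\star}{\eta T}+\frac{L_f\eta\sigma_f^2}{2}\Big(1+\sum_m\alpha_m^2\omega_m\Big).$$

*Proof.* The global step has conditional mean $-\eta\nabla f(\boldsymbol w^t)$. Its second moment is at most $\eta^2\sigma_f^2(1+\sum_m\alpha_m^2\omega_m)$, because the upload errors are conditionally independent and centered. Insert these facts into the smoothness inequality and sum over $t$. □

## VI. Adversarial Channel Errors

An adversary who knows the seed could attack the control digits of Section IV. For memoryless sources, a different construction withstands every error pattern.

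**Theorem 3.** *For every distribution $P$ on a finite alphabet $\mathcal A$, there are a constant $C_P$ and deterministic maps $g_D:\{0,1\}^{n_D}\to\mathcal A^D$, with $n_D=DH(P)+O(D^{5/6}\log D)$, such that*
$$d(g_D(u),g_D(u'))\le C_P\,d(u,u')\quad\text{for all }u,u',$$
*and $P^D(\mathrm{range}\ g_D)\to1$ as $D\to\infty$.*

The encoder sends any preimage of its input. We do not claim that it can find one efficiently.

*Proof.* We may assume that $H(P)>0$. We group a constant number of symbols into one, and store the remainder uncoded, so that $\max_aP(a)\le1/2$. The proof uses two lemmas, both proved in Appendix D. The first produces arbitrary real probabilities by a Lipschitz map, while wasting a constant factor in input length.

**Lemma 6.** *Let $P'$ have full support on a finite set $\mathcal B$. There is an integer $\Lambda$ such that, for every $D$, some map $\Psi:\{0,1\}^{\Lambda D}\to\mathcal B^D$ has the following properties. Flipping one input bit changes at most two symbols. For uniform $Y$ and every event $E$,*
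$$\Pr\{\Psi(Y)\in E\}\le\sqrt{2(P')^D(E)}+2^{1-D}. \tag{7}$$

Partition $[0,1)$ into half-open intervals of lengths $P(a)$. Let $P'$ be the law of the pair of labels at a uniform point and at its shift by $1/2$ modulo one. Both components have law $P$, and they always differ. Apply Lemma 6 to $P'$ on its support. For $s\in\{0,1\}^D$, let $\Psi_s(y)$ select at each position $i$ the component $s_i$ of the pair $\Psi(y)[i]$.

Put $n=\lceil DH(P)\rceil\ge D$, and pad the input of $\Psi$ with unused bits to length $\Lambda n$. Draw three independent objects over $\mathbb F_2$:

- a $\Lambda n\times n$ matrix $G$ made of $\Lambda$ stacked blocks, each a sum of $k$ independent uniform permutation matrices;
- a $D\times n$ matrix $\Gamma$, each column of which is a sum of four independent uniform unit vectors;
- a uniform vector $y_0$ of length $\Lambda n$.

Define
$$g(u)=\Psi_{\Gamma u}(Gu\oplus y_0).$$
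Every realization of $g$ is $(2k\Lambda+4)$-Lipschitz.

**Lemma 7.** *For a sufficiently large constant $k$ and all large $D$, some realization satisfies $P^D(\mathrm{range}\ g)\ge2^{-O(D^{2/3})}$.*

Fix this realization, and let $Z$ be the distance from a $P^D$-distributed vector to its range. By the bounded differences inequality [24], each of the events $\{Z\ge\mathbb EZ+\lambda\}$ and $\{Z\le\mathbb EZ-\lambda\}$ has probability at most $e^{-2\lambda^2/D}$. The lower tail and Lemma 7 give $\mathbb EZ=O(D^{5/6})$. The upper tail then gives $Z=O(D^{5/6})$ with probability tending to one.

Append $O(D^{5/6})$ fixed-length records, each naming a position and a symbol. The decoder computes $g(u)$ and overwrites the named positions in order, ignoring invalid records. A flip in a record changes at most two symbols. Applying the same records to two vectors does not increase their distance. This proves the theorem. □

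## VII. Conclusion

Lossless compression to the entropy is compatible with constant error propagation. For errors independent of a shared seed, this holds for every vector, with an absolute constant and polynomial-time algorithms. For adversarial errors, it holds asymptotically for every finite-alphabet memoryless source. The first result gives entropy-adaptive FL an uplink that is both short and unbiased under channel noise. It remains open to find the best constant, to reach a constant small enough for practice, and to encode efficiently in the adversarial setting.

## Appendix A: Proof of Lemma 1

By the triangle inequality, it suffices to add one vertex. Run the two scans together. We claim that the free vertices of one run always consist of those of the other run and one extra vertex $z$. Call the former set the *larger free set*.

No pair within the larger free set has been scanned, since that run would have accepted it. The first such pair to be scanned is therefore uniform, given the past. If it avoids $z$, both runs accept it. If it joins $z$ to $z'$, only one run accepts it, and $z'$ becomes the extra vertex of the other run. This proves the claim.

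Only the second case adds a pair to the symmetric difference. It has probability $1/j$, where $j$ is the size of the side of the larger free set that contains $z$. In both cases, that side of the larger free set shrinks by one, and the other side does not grow. The probabilities therefore sum to at most $2\sum_{j\le J}1/j$. □

## Appendix B: Proof of Lemma 2

*Sizes.* For large $k_0$, all counts in the window lie in $[0.9\mu_v,1.1\mu_v]$. The bounds $(|v|/s)^s\le N\le(e|v|/s)^s$, with $\theta\le1/2$ and $1/\theta\le Q<2/\theta$, give $\mu_v/3\le\log_QN\le3\mu_v$. Also,
$$N_v(s+1)/N_v(s)=(|v|-s)/(s+1)\in[1/2,2Q].$$
These facts imply (3) and $L\ge K$.

*Regular words.* Consider a split within the windows, with probability $\pi=N_1N_2/N$ under $X_s$. By (2),
$$\pi Q^K\,\frac{R_1}{R_1+1}\,\frac{R_2}{R_2+1}\,\frac R{R+1}\le\frac{Q^\rho R_1R_2}{R+1}\le\pi Q^K. \tag{8}$$
The upper bound gives $\rho\le K+3k+1\le2K$. It also gives $BR_1R_2\le\lfloor\pi Q^K\rfloor$. At least $\lfloor\pi Q^K\rfloor$ control words yield this split, so exactly $BR_1R_2$ of them are regular. The lower bound in (8) gives
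$$BR_1R_2/Q^K\ge\pi\big(1-O(2^{-3k})\big)-Q^{6k-K}.$$
There are $O(2^k)$ splits, so the last terms sum to $O(2^{-3k})$.

It remains to bound the probability that $X_s$ gives a split outside the windows. The mean count of child $v_i$ is $s|v_i|/|v|$, which is within $0.51\cdot2^{3k/4}$ of $\mu_{v_i}$. The child's window has radius greater than $0.59\cdot2^{3k/4}$. Hoeffding's inequality for sampling without replacement [25] states that $\Pr\{|X_s-\mathbb EX_s|\ge\lambda\}\le2e^{-2\lambda^2/s}$. The probability in question is thus at most $2e^{-\Omega(2^{k/2})}=O(2^{-3k})$.

*Injectivity.* The occupied subset determines the split and, by induction, the children's indices. Removing the masks and reversing the digit matching recovers the body and $r$. Then $r$ determines $\beta$ and $\sigma$. Finally, $(\beta,\sigma_1,\sigma_2)$ and the split determine $w$.

*Computation.* The irregular control words form $O(2^k)$ explicit intervals, so leftover indices can be ranked and unranked by integer arithmetic. Group the leftover subsets by their split. If the split is outside the windows, or if $B=0$, the whole group is left over, and we order it lexicographically.

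Otherwise, describe a subset by its two child indices. The pairs with an improper index form two rectangles and are all left over. The proper pairs correspond bijectively to tuples $(\sigma_1,\sigma_2,r,\text{body})$, and such a pair is left over exactly when $r\ge BR$. All these sets are products of intervals. Ranking and unranking therefore need polynomial time and at most one recursive call per child. □

## Appendix C: Proofs of Lemmas 3 and 5

### A. Proof of Lemma 3

Let $\mathcal X,\mathcal X'$ be the two sets of child addresses, and let $\mathcal Y,\mathcal Y'$ be the two sets of supplying addresses. Since $|s-s'|\le\Delta$, Lemma 2 gives
$$|\mathcal X\triangle\mathcal X'|\le2\Delta,\qquad|\mathcal Y\triangle\mathcal Y'|\le2\Delta+2K,\qquad|\mathcal X\cap\mathcal X'|\ge|\mathcal X|/12.$$
Let $\mathcal Z\subseteq\mathcal X\cap\mathcal X'$ contain the addresses whose two suppliers differ, and those supplied by a carry. All other common addresses receive the same digit in both inputs. By Lemma 1, $\mathbb E|\mathcal Z|=O(k(\Delta+k))$.

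The joint law of the two matchings is invariant under permutations of $\mathcal X\cap\mathcal X'$. All common addresses are thus equally likely to lie in $\mathcal Z$, and
$$\mathbb E\sum_{(i,\ell)\in\mathcal Z}c_{v_i,s_i}(\ell)\le\frac{\mathbb E|\mathcal Z|}{|\mathcal X\cap\mathcal X'|}\,|\mathcal X|A_{k-1}=O\big(k(\Delta+k)\big)A_{k-1}. \tag{9}$$

Condition on the random orders at this node. The masks and the children's seeds remain independent. Pass from the first input of child $i$ to its second input in two stages.

First, change the digits in $\mathcal Z$ while keeping $(s_i,\sigma_i)$. By (4), the expected total cost for both children is bounded by (9).

The two inputs now agree on their common addresses. Because of the masks, they are prefixes of one uniform digit sequence. Second, change the count and the spill. This costs at most $S_{k-1}$ if $s_i=s_i'$. Otherwise it costs at most $|s_i-s_i'|V_{k-1}$, since the window is an interval.

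Finally, by Lemma 1, the expected number of parent tokens that change partner or occur in only one input is $O(k\Delta)$. Every other parent token moves only if its partner does, and distinct tokens have distinct partners. Adding the contributions proves the lemma. □

### B. Proof of Lemma 5

We first construct placements. If $s_0<2^{k_0}$, use lexicographic indexing and decode invalid indices arbitrarily. Any two placements are then within distance $2^{k_0}$.

Otherwise, let $v$ be the root and $k$ its level. Here $s_0=\mu_v\in\mathcal W_v$. The low $bL$ bits of an index form $u$, and the remaining bits, at most $b(3k+1)$ of them, form $\sigma$. Decode valid indices by $\Phi_{v,s_0}$, and decode an invalid index $(\sigma,u)$ as $(0,u)$.

Fix $\boldsymbol e\ne0$. The sent index is improper with probability at most $1/R$. Given that it is proper, $\sigma$ and $u$ are independent and uniform, and the received spill equals $R$ with probability at most $1/R$. These two events contribute at most $2^{k+4}/R=O(1)$ to the expected distance.

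Outside these events, both strings are decoded as proper indices, and $u$ is still uniform. The expected distance is then at most $S_k$ if a spill bit is flipped, plus the costs of the digits that are hit. When $\boldsymbol e$ is uniform of a given positive weight, each bit is flipped with probability $|\boldsymbol e|/n$. Since $n\ge bL$ and $L\ge2^{k-3}$, Lemma 4 bounds the total by
$$O(1)+\frac{|\boldsymbol e|}{n}\big(b(3k+1)S_k+bLA_k\big)=O(|\boldsymbol e|).$$

Now view a placement $\varphi:[s_0]\to[D_0]$ as a directed graph with edges $j\to\varphi(j)$. Its components are cycles and paths, including single vertices. Close each path by an edge from its last vertex to its first. The result is a permutation that extends $\varphi$, and we take it as $F$.

Deleting one edge of a partial injection changes its closure at no more than two points. We can pass from $\varphi$ to $\varphi'$ by deleting $d(\varphi,\varphi')$ edges and then inserting as many. So closure increases distances by a factor of at most four. □

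## Appendix D: Proofs of Lemmas 6 and 7

### A. Proof of Lemma 6

*An identity.* For $\theta=\sum_{j\ge1}d_j2^{-j}\in[0,1)$ with binary digits $d_j$, and integers $a,b\ge1$, put
$$\psi_\theta(a,b)=d_a+d_b+d_{a+b}-2d_{a+b-1}.$$
The sum $\sum_b2^{-b}(d_{a+b}-2d_{a+b-1})$ telescopes to $-d_a$. By symmetry,
$$\sum_{b\ge1}2^{-b}\psi_\theta(a,b)=\sum_{a\ge1}2^{-a}\psi_\theta(a,b)=\theta. \tag{10}$$

Fix $z_0\in\mathcal B$ and a large integer $\beta$. For $z\ne z_0$, write $2^\beta P'(z)=j_z+\theta_z$ with $j_z\in\mathbb Z$ and $\theta_z\in[0,1)$. Set
$$P'(z\mid a,b)=2^{-\beta}\big(j_z+\psi_{\theta_z}(a,b)\big),$$
and give the remaining mass to $z_0$. Let $\phi(z\mid a,b)=P'(z\mid a,b)/P'(z)-1$. For large $\beta$ we have $|\phi|\le1/20$. So $P'(\cdot\mid a,b)$ is a distribution, and $\beta$ fair bits suffice to sample it. The function $\phi$ has mean zero in $z$ under $P'$. By (10), it also has mean zero in $a$ alone, or in $b$ alone, under the law $\Pr\{a=j\}=2^{-j}$.

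*The sampler.* Let $(\xi_i)_{i\in\mathbb Z}$ be fair bits, and let $\ell_i\ge1$ be the distance from $i$ to the last one strictly before $i$. Put $a_i=1+\xi_i\ell_i$. Then $\Pr\{a_i=j\}=2^{-j}$. Flipping $\xi_i$ changes only $a_i$ and the value at the next one. Define $(b_i)$ in the same way from an independent sequence. For a fixed permutation $\pi$ of $[D]$, draw output $i$ from $P'(\cdot\mid a_i,b_{\pi(i)})$, using $\beta$ private bits.

To make the input finite, fix the bit at position $-D$ of each sequence to one. This changes the output with probability at most $2^{1-D}$, and gives a 2-Lipschitz map with $\Lambda=\beta+4$. By Cauchy–Schwarz, (7) follows if, for some $\pi$, the untruncated output has a density with second moment at most 2 relative to $(P')^D$.

*The second moment.* The density is $\sum_{S\subseteq[D]}\phi_S$, where
$$\phi_S(\boldsymbol x)=\mathbb E\prod_{i\in S}\phi(\boldsymbol x[i]\mid a_i,b_{\pi(i)}).$$
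These terms are orthogonal under $(P')^D$, and $|\phi_S|\le20^{-|S|}$.

The pairs $(\xi_i,\ell_i)$ form a stationary Markov chain. Its $g$-step transition law, from any state, is within $\ell_1$ distance $2^{2-g}$ of the stationary law. Indeed, a one among the $g-1$ intermediate bits erases the initial state.

Let $S=\{i_1<\dots<i_j\}$ be nonempty, with gaps $g_r=i_r-i_{r-1}$. Write each transition between consecutive elements as the stationary law plus a remainder, and expand. A term that uses remainders on $\mathcal R\subseteq\{2,\dots,j\}$ has $\ell_1$ norm at most $\prod_{r\in\mathcal R}2^{2-g_r}$. If $|\mathcal R|<j/2$, some element of $S$ touches no remainder. Its state is then an independent stationary factor, so the term contributes zero to $\phi_S$. Expanding both chains gives
$$|\phi_S|\le20^{-j}W(S)W(\pi S),\qquad W(S)=\sum_{|\mathcal R|\ge j/2}\ \prod_{r\in\mathcal R}2^{2-g_r}.$$

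For a uniform $j$-subset, any prescribed values of the gaps in $\mathcal R$ have probability at most $\binom{D-|\mathcal R|}{j-|\mathcal R|}/\binom Dj\le(j/D)^{|\mathcal R|}$. Since $\sum_{g\ge1}2^{2-g}=4$, we get $\mathbb EW(S)\le8^j(j/D)^{j/2}$. Multiply the two bounds on $|\phi_S|$ and average over a uniform $\pi$:
$$\mathbb E_\pi\sum_S\|\phi_S\|_2^2\le1+\sum_{j\ge1}\binom Dj400^{-j}\Big(\frac{64j}D\Big)^j\le\sum_{j\ge0}\Big(\frac{64e}{400}\Big)^j<2.$$
Some $\pi$ therefore has the required property. □

### B. Proof of Lemma 7

Put $\eta=2^{-k/2}$ and $\zeta=2^{D^{2/3}}$. Let $\nu_s$ be the law of $\Psi_s(Y)$ for uniform $Y$, and define
$$\mathcal G_s=\{\boldsymbol x:\ \zeta^{-1}2^{-n}\le P^D(\boldsymbol x)\le\zeta2^{-n},\ \ \nu_s(\boldsymbol x)\le\zeta^22^{-n}\}.$$
The first condition holds with $P^D$-probability $1-o(1)$, by Chebyshev's inequality. The vectors that satisfy it but violate the second have $P^D$-measure at most $1/\zeta$. Selecting components maps $(P')^D$ to $P^D$, so (7) gives $\nu_s(\mathcal G_s)=1-o(1)$, uniformly in $s$. Call $u$ *good* if $g(u)\in\mathcal G_{\Gamma u}$. Each $u$ is good with probability $1-o(1)$.

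*Nearby inputs.* Call $u$ *isolated* if no other input within distance $2\eta n$ has the same image. Let $|v|=j\ge1$. The outputs of $\Psi$ for $u$ and $u\oplus v$ differ on a set $J$ of at most $2k\Lambda j$ positions, and $J$ is independent of $\Gamma$. The components of each pair differ, so a collision requires $\Gamma v$ to vanish outside $J$.

Expose the $4j$ unit vectors that sum to $\Gamma v$ one at a time. For a collision, at least $2j$ of them must fall in $J$ or on an earlier one. Hence
$$\Pr\{u\text{ is not isolated}\}\le\sum_{1\le j\le2\eta n}\binom nj16^j\Big(\frac{(2k\Lambda+4)j}D\Big)^{2j}\le\sum_{j\ge1}\big(O(k^2\eta)\big)^j\le\frac14$$
for large $k$.

*Intermediate distances.* Let $|v|=\alpha n$ with $\eta\le\alpha\le1-\eta$. A uniformly permuted copy of $v$ is a Bernoulli($\alpha$) vector conditioned on its weight, an event of probability at least $1/(n+1)$. So the law of $Gv$ is at most $(n+1)^{k\Lambda}$ times the law of independent bits $Z_i$ with $\mathbb E(-1)^{Z_i}=\varrho=(1-2\alpha)^k$.

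We use the two-set form of hypercontractivity [26]. If $Y$ is uniform and $Y'=Y\oplus Z$, with $Z$ as above and independent of $Y$, then
$$\Pr\{Y\in E,\ Y'\in E'\}\le\big(\Pr\{Y\in E\}\Pr\{Y\in E'\}\big)^{1/(1+|\varrho|)}.$$
Put $\kappa=(1-|\varrho|)/(1+|\varrho|)$. Condition on $\Gamma$, and let $s=\Gamma u$ and $s'=\Gamma(u\oplus v)$. The vector $Gu\oplus y_0$ is uniform and independent of $G$. The probability that $u$ and $u\oplus v$ are both good and collide is therefore at most
$$(n+1)^{k\Lambda}\sum_{\boldsymbol x\in\mathcal G_s\cap\mathcal G_{s'}}\big(\nu_s(\boldsymbol x)\nu_{s'}(\boldsymbol x)\big)^{(1+\kappa)/2}\le(n+1)^{k\Lambda}\zeta^22^{-n\kappa}. \tag{11}$$
Here we used $\sum_{\boldsymbol x}\sqrt{\nu_s(\boldsymbol x)\nu_{s'}(\boldsymbol x)}\le1$.

For large $k$ we have $\kappa\ge h(\alpha)$. By symmetry, assume that $\alpha\le1/2$, so that $\kappa\ge\tanh(k\alpha)$. There are three cases.

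- If $\eta\le\alpha\le1/k$, then $\kappa\ge0.76k\alpha\ge\alpha\log(e/\alpha)\ge h(\alpha)$.
- If $1/k\le\alpha\le1/5$, then $\kappa\ge0.76>h(1/5)$.
- If $\alpha\ge1/5$, then $\kappa\ge1-2(1-2\alpha)^k\ge1-(1-2\alpha)^2/2\ge h(\alpha)$.

There are at most $2^{nh(\alpha)}$ vectors of weight $\alpha n$. Summing (11) shows that the expected number of such collisions with $u$ is at most $E_0=(n+1)^{k\Lambda+1}\zeta^2$.

*Counting images.* Call $u$ *useful* if it is good, is isolated, and has at most $8E_0$ such collisions. By Markov's inequality, this has probability at least $1/2$ for large $D$. Fix a realization with at least $2^{n-1}$ useful inputs.

A useful $u$ collides with at most one useful input at distance greater than $(1-\eta)n$, because two of them would be within $2\eta n$ of each other. So each image has at most $8E_0+2$ useful preimages. Each image of a useful input has $P^D$-probability at least $\zeta^{-1}2^{-n}$. Therefore
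$$P^D(\mathrm{range}\ g)\ge\frac1{2\zeta(8E_0+2)}=2^{-O(D^{2/3})}.\qquad\square$$
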